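# A CONVERSE CONVERGENCE THEOREM FOR SEMIMARTINGALE MODELS OF STOCHASTIC APPROXIMATION WITH DEGENERATE NOISE

Claude

*Autonomous unpublished manuscript*

**1.** Let $m=(m_t)_{t\ge0}$, $m_0=0$, be an arbitrary continuous process with values in $\mathbb R^k$ on a complete probability space $(\Omega,F,\mathbf P)$. We study the stochastic approximation procedure in $\mathbb R^d$ which starts at time $s$ from a nonrandom point $x$:

$$X_t=x+\int_s^t\gamma_uR(X_u)\,du+\sigma(Z_t-Z_s),\qquad Z_t=\int_0^t\gamma_u\,dm_u. \tag{1}$$

Here $\sigma$ is a constant $d\times k$ matrix of rank $k$. The gain $\gamma$ is nonrandom, positive and continuously differentiable, with $\int_0^\infty\gamma_u\,du=\infty$, and $Z$ is defined by integration by parts. The regression function $R$ belongs to the class $\mathcal R$ of locally Lipschitz vector fields such that

$$\big(x,R(x)\big)<0\qquad\text{for all }x\ne0. \tag{2}$$

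For every $\omega$, equation (1) has a unique solution up to an explosion time. We say that the procedure *converges* if it does not explode and $X_t\to0$ as $t\to\infty$.

Melnikov and Rodkina [1, Theorem 1] proved a.s. convergence when $m$ is a local martingale with $\int_0^\infty\gamma_u^2\,d\langle m\rangle_u<\infty$. They also admit random gains, a state-dependent $\sigma$, and the condition $(Cx,R(x))<0$, which the substitution $x\mapsto C^{1/2}x$ reduces to (2). Their theorem places no restriction on the growth of $R$. We ask to which other noises such a theorem can be extended.

We answer this for $d\ge k+2$, that is, when two directions are free of noise. The event on which all procedures started late enough converge coincides a.s. with the event on which $Z$ is eventually a semimartingale up to infinity (Theorem 1). Outside this event a single smooth, nonrandom, time-independent $R\in\mathcal R$ sends the procedure to infinity, up to an arbitrarily small probability. In the same dimensions we characterize continuous semimartingales by a stability property of (1) (Theorem 2). For square-integrable noise with stationary increments and nonincreasing square-integrable gains, the convergence theorem holds for martingales and for no other noise (Theorem 3). Some restriction on the dimension is needed, since the converse is false for $d=k=1$.

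Later work on the semimartingale model, such as [2], gives sufficient conditions within that model. The pathwise noise conditions of Kushner and Clark [3] and their converses [4] concern bounded trajectories or restricted regression functions, and there convergence of $Z_t$ is enough. The closest counterexample we know is that of Li and Ying [5, Proposition 3.13], adapted from Cox, Hutzenthaler and Jentzen [6]. It starts with a rotation field and constructs one Hölder path which makes the solution explode. In our problem the law of the noise is given and arbitrary, and the field has to be constructed.

We rely on the Bichteler–Dellacherie theorem, which detects semimartingales by means of elementary integrands. Certain smaller classes of integrands also suffice [7], [8], but by a result of Jeulin (see [7]) the memoryless integrands $f(t,Z_t)$ do not. Our main task is therefore to make a field satisfying (2), in a fixed dimension, record the past of the noise and turn any elementary integral into growth of $\|X\|$. The general idea of simulating a discrete device by a flow is well known; see [9] and, for its use in producing blow-up, [10].

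**2.** For $0\le s<\tau\le\infty$ let $\mathcal G(s,\tau)$ be the set of sums

$$G=\sum_{j=0}^{n-1}\big(h_j,Z_{t_{j+1}}-Z_{t_j}\big),\qquad s=t_0<\dots<t_n<\tau, \tag{3}$$

where the $t_j$ are nonrandom, $\|h_j\|\le1$, and $h_j$ is a measurable function of $(Z_u-Z_s)_{s\le u\le t_j}$. This set is convex.

A family $\mathcal G$ of random variables is *bounded on* an event $B$ if $\sup_{G\in\mathcal G}\mathbf P(B\cap\{|G|>n\})\to0$ as $n\to\infty$. Let $S(s,\tau)$ be the largest event, up to null sets, on which $\mathcal G(s,\tau)$ is bounded. It exists by Lemma 1 below. By Lemma 2 it is the largest event conditionally on which $Z-Z_s$ is a semimartingale up to time $\tau$ in its own filtration. These events increase with $s$, and we put

$$S(\tau)=\bigcup_{s<\tau,\ s\text{ rational}}S(s,\tau),\qquad S=S(\infty).$$

Finally, let $\Omega_s$ be the largest event on which, for each $x\in\mathbb R^d$ and $R\in\mathcal R$, the procedure (1) converges a.s. It is the essential intersection of the individual convergence sets.

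**Theorem 1.** (a) *For any $d\ge k$, $s\ge0$, $x\in\mathbb R^d$ and $R\in\mathcal R$, the procedure* (1) *converges a.s. on $S(s,\infty)$.*

(b) *Let $d\ge k+2$, $0\le s<\tau\le\infty$ and $\varepsilon>0$, and let $x\neq0$ be orthogonal to the range of $\sigma$. Then there is an infinitely differentiable $R\in\mathcal R$ such that the solution of* (1) *exists on $[s,\tau)$ for every $\omega$, and*

$$\mathbf P\Big(S(\tau)\cup\big\{\lim_{t\uparrow\tau}\|X_t\|=\infty\big\}\Big)\ge1-\varepsilon .$$

*Consequently, for $d\ge k+2$ we have a.s.*

$$S(s,\infty)\subseteq\Omega_s\subseteq S\qquad\text{and}\qquad\bigcup_{s=0}^\infty\Omega_s=S. \tag{4}$$

The proof rests on four lemmas. The first is a version, for variables of either sign, of a decomposition due to Brannath and Schachermayer [11].

**Lemma 1.** *Let $\mathcal G$ be a nonempty convex set of random variables. There are an event $B$ and a sequence $G_n\in\mathcal G$ such that $\mathcal G$ is bounded on $B$ and $|G_n|\to\infty$ in probability on $\Omega\setminus B$.*

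*Proof.* Put $p(n)=\sup_{G}\mathbf P\{|G|>n\}$ and $p=\lim p(n)$. Let $G,G'\in\mathcal G$ and $n\ge2$. If $|G|\vee|G'|>n^2$, the set of $\lambda\in[0,1]$ with $|\lambda G+(1-\lambda)G'|\le n$ has length at most $2/(n-1)$, because it is empty unless $|G-G'|>n^2-n$. Integrating over $\lambda$ and using convexity, we get

$$\mathbf P\{|G|\vee|G'|>n^2\}\le p(n)+\frac2{n-1}. \tag{5}$$

Choose $G_n$ so that the events $A_n=\{|G_n|>n^2\}$ satisfy $\mathbf P(A_n)\to p$. By (5), $\mathbf P(A_n\cup A_l)\le p+o(1)$ uniformly in $l\ge n$. Hence the indicators of $A_n$ converge in $L^1$ to the indicator of an event $A$, and $|G_n|\to\infty$ in probability on $A$. Again by (5),

$$\sup_G\mathbf P\big(\{|G|>n^2\}\setminus A_n\big)\le p(n)+\frac2{n-1}-\mathbf P(A_n)\to0.$$

So $B=\Omega\setminus A$ has the required properties.

**Lemma 2.** *Let $\mathbf P(B)>0$. The set $\mathcal G(s,\tau)$ is bounded on $B$ if and only if, under $\mathbf Q=\mathbf P(\,\cdot\mid B)$ and in its augmented natural filtration, the process $Y=Z-Z_s$ is a continuous semimartingale $M+A$ on $[s,\tau)$ with*

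$$\operatorname{tr}\langle M\rangle_{\tau-}+\operatorname{Var}(A)_{\tau-}<\infty\qquad\mathbf Q\text{-a.s.} \tag{6}$$

*Proof.* Sufficiency follows from the inequality

$$\mathbf Q\Big\{\sup_t\Big|\int_s^t(h,dM)\Big|>n\Big\}\le\mathbf Q\{\operatorname{tr}\langle M\rangle_{\tau-}>n\}+\frac1n, \tag{7}$$

which holds for predictable $h$ with $\|h\|\le1$.

For necessity we use the Bichteler–Dellacherie theorem in the following form [7, Theorem BD and Lemma 6.1]: a continuous process on a compact interval whose sums (3) are bounded in probability is a semimartingale in its augmented natural filtration. Thus $Y=M+A$ on $[s,\tau)$.

Every integral $\int_s^t(h,dY)$ with predictable $\|h\|\le1$ and $t<\tau$ is a limit in probability of sums (3), so these integrals form a bounded family. Stopping them at a given level shows that $\sup_{t<\tau}|\int_s^t(h,dY)|<\infty$ a.s. for each such $h$. In particular $\sup\|Y\|<\infty$. On $\{\sup\|Y\|\le n\}$ the integrand in

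$$\operatorname{tr}\langle M\rangle_t=\|Y_t\|^2-2\int_s^t(Y,dY)$$

may be replaced by $YI_{\{\|Y\|\le n\}}$. Therefore $\operatorname{tr}\langle M\rangle_{\tau-}<\infty$, and $\int(h,dM)$ converges for every bounded predictable $h$. Taking $h=dA/d\operatorname{Var}(A)$ gives (6).

The next two lemmas take place in $\mathbb R^{k+1}$. We write its points as $w=z+\rho e$, where $z\in\mathbb R^k$ and $e$ is the last unit vector. Put $\Pi_a=\{w:\rho>a\}$ for $a>0$. A field $V$ is called *inward* if $(w,V)\le0$ everywhere. Let $\mathcal D_a$ consist of all finite compositions of time-one maps of smooth inward fields with compact support in $\Pi_a$.

**Lemma 3.** *Let $K_1,\dots,K_N$ be disjoint compact convex subsets of $\Pi_a$, and let $p_i\in\Pi_a$ satisfy $\|p_i\|<\min_{w\in K_i}\|w\|$. For every $\kappa>0$ there is $\Phi\in\mathcal D_a$ such that $\|\Phi(w)-p_i\|<\kappa$ for all $i$ and all $w\in K_i$.*

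*Proof.* Let $q_i$ be the point of $K_i$ nearest to the origin. We first move these points, one at a time. In the coordinates $\ell=\|w\|$, $\bar z=z/\rho$, the half-space $\Pi_a$ becomes the convex set $\{\ell>a(1+\|\bar z\|^2)^{1/2}\}$. Join $q_i$ by a segment, straight in these coordinates, to a point of the nonempty open set

$$\{w\in\Pi_a:\ \|w-p_i\|<\kappa,\ \|w\|<\|q_i\|\}.$$

Since $k+1\ge2$, the segment can be chosen to miss the current positions of the other $N-1$ points. Multiply the constant field given by this segment by a nonnegative cutoff which equals one on the segment and is supported close to it. The resulting field does not increase $\ell$, so it is inward. Its time-one map carries $q_i$ to the end of the segment and fixes the other points. After $N$ such moves we obtain $\Psi\in\mathcal D_a$ and neighbourhoods $U_i$ of $q_i$ such that $\|\Psi-p_i\|<\kappa$ on $U_i$.

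It remains to bring $K_i$ into $U_i$. Take smooth $\chi_i\ge0$ with disjoint compact supports in $\Pi_a$ and with $\chi_i=1$ on $K_i$. Take a smooth nondecreasing $\psi$ which is zero on $(-\infty,0]$ and positive on $(0,\infty)$. The field

$$V(w)=\sum_i\chi_i(w)\,\psi\big((w,w-q_i)\big)\,(q_i-w)$$

is inward. On $K_i$ we have $(q_i,w-q_i)\ge0$, and hence $(w,w-q_i)\ge\|w-q_i\|^2$. The flow of $V$ therefore preserves $K_i$ and contracts it uniformly to $q_i$. Run this flow for a sufficiently long time and then apply $\Psi$.

**Lemma 4.** *Let $0\le s<s^*<\tau$, $0<r\le r'$ and $\varepsilon>0$. There are a time $s'\in(s^*,\tau)$, a smooth nonrandom inward field $F(t,w)$ with compact support in $(s,s')\times\Pi_{r/2}$, and an event $E$ with $\mathbf P(E\cup S(s,\tau))\ge1-\varepsilon$, with the following property. On $E$, every solution of*

$$w_t=w_s+\int_s^tF(u,w_u)\,du+Z_t-Z_s \tag{8}$$

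*with $\|w_s-re\|\le r/8$ satisfies $\|w_{s'}-r'e\|<r'/16$.*

*Proof.* We obtain $E$ from $\Omega\setminus S(s,\tau)$ by discarding finitely many events. The probability of each can be made as small as we wish.

*Step 1: discretization.* By Lemma 1 there is a sum (3) with $|G|>2r'+1$ on $\Omega\setminus S(s,\tau)$, apart from a small event. Adding a zero term, we may assume $t_n>s^*$. Each $h_j$ is a limit in probability of continuous functions, with values in the unit ball, of finitely many variables $Z_u-Z_s$, $s\le u\le t_j$. Replace $h_j$ by such an approximation and add these times $u$ to the partition.

With $\xi_j=Z_{t_j}-Z_{t_{j-1}}$, the sum now has the form $g_n(\xi_1,\dots,\xi_n)$, where $g_0=0$,

$$g_{j+1}(\xi_1,\dots,\xi_{j+1})=g_j(\xi_1,\dots,\xi_j)+\big(f_j(\xi_1,\dots,\xi_j),\xi_{j+1}\big),$$

and the $f_j$ are continuous with $\|f_j\|\le1$. After discarding a small event, $|g_n(\xi_1,\dots,\xi_n)|>2r'$. By continuity we can choose $\delta>0$ with $(4n+3)\delta<r/8$ so that, after discarding another one,

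$$|g_n(c_1,\dots,c_n)|>2r'\qquad\text{whenever }\max_j\|c_j-\xi_j\|\le\delta. \tag{9}$$

Next choose finitely many disjoint closed cubes $Q_c\subset\mathbb R^k$ of diameter less than $\delta$, indexed by their centres $c$, so that outside a small event every $\xi_j$ lies in the interior of one of them. To do so, take a fine grid whose hyperplanes are null for the laws of the $\xi_j$, keep finitely many cells, and shrink them slightly. Let $v_j$ be the random word formed by the centres of the cubes which contain $\xi_1,\dots,\xi_j$, and let $v_0=\emptyset$.

*Step 2: a position for each word.* For a word $v=c_1\dots c_j$, $0\le j\le n$, write $g_v=g_j(c_1,\dots,c_j)$ and $f_v=f_j(c_1,\dots,c_j)$, with $f_v=0$ if $j=n$. Put $b=3r/4$ and

$$y_v=g_vf_v+\big(b^2+g_v^2(1-\|f_v\|^2)\big)^{1/2}e,\qquad\text{so that}\quad\|y_v\|^2=b^2+g_v^2.$$

The construction is based on the inequality

$$\|y_v+c\|^2=b^2+g_v^2+2g_v(f_v,c)+\|c\|^2\ \ge\ b^2+\big(g_v+(f_v,c)\big)^2=\|y_{vc}\|^2. \tag{10}$$

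Thus, once the noise has displaced $y_v$ by $c$, the next position $y_{vc}$ can be reached without increasing the norm.

We perturb these positions so that they determine the word. For $v$ of length $j<n$ choose $p_v$ at distance less than $\delta$ from $(1-4j\delta/\|y_v\|)\,y_v$, in such a way that the last coordinates of all the $p_v$ are distinct. Then

$$\|p_v-y_v\|<(4j+1)\delta,\qquad\|p_v\|<\|y_v\|-(4j-1)\delta. \tag{11}$$

Take $\kappa\in(0,\delta)$ smaller than half of every gap between these last coordinates. Decreasing $\kappa$ and discarding a small event, we may assume that the ball of radius $\kappa$ about each $\xi_j$ lies in its cube. Define

$$K_\emptyset=\{w:\|w-re\|\le r/8\},\qquad K_{vc}=\{p_v+z+\rho e:\ z\in Q_c,\ |\rho|\le\kappa\}.$$

These sets are compact and convex. They lie in $\Pi_{r/2}$, as do the points $p_v$. Sets belonging to different words of the same length are disjoint. If $v$ has length $j$, then (10) and (11) give

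$$\min_{w\in K_{vc}}\|w\|>\|y_{vc}\|-(4j+3)\delta .$$

For $j+1<n$ the right side exceeds $\|p_{vc}\|$, by (11). For $j+1=n$ and $|g_{vc}|>2r'$ it exceeds $r'$. Also $\min_{K_\emptyset}\|w\|=7r/8>\|p_\emptyset\|$.

Lemma 3 now provides maps $\Phi_0,\dots,\Phi_n\in\mathcal D_{r/2}$ such that

- $\|\Phi_j-p_v\|<\kappa$ on $K_v$ for every word $v$ of length $j<n$;
- $\|\Phi_n-r'e\|<r'/32$ on $K_v$ for every word $v$ of length $n$ with $|g_v|>2r'$.

Let $\hat w_0\in K_\emptyset$ and $\hat w_{j+1}=\Phi_j(\hat w_j)+\xi_{j+1}$. On the event retained so far, induction gives $\hat w_j\in K_{v_j}$ for all $j$. Hence, by (9),

$$\|\Phi_n(\hat w_n)-r'e\|<r'/32. \tag{12}$$

*Step 3: continuous time.* Each $\Phi_j$ is the time-one map of a smooth inward field $V_j(u,w)$ with compact support in $(0,1)\times\Pi_{r/2}$. To see this, run its factors one after another, using bump functions of $u$ with integral one. For small $\eta>0$ put

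$$F(t,w)=\sum_{j=0}^n\frac1\eta\,V_j\Big(\frac{t-t_j}\eta,\,w\Big),\qquad s'=t_n+\eta.$$

Let $L$ be a Lipschitz constant in $w$ of all the $V_j$, and let $o_\eta=\max_j\sup_{0\le u\le\eta}\|Z_{t_j+u}-Z_{t_j}\|$. For a solution of (8), Gronwall's inequality gives

$$\|w_{t_j+\eta}-\Phi_j(w_{t_j})\|\le e^Lo_\eta .$$

Since $F$ vanishes between $t_j+\eta$ and $t_{j+1}$, it follows that

$$\|w_{t_{j+1}}-\Phi_j(w_{t_j})-\xi_{j+1}\|\le(e^L+1)\,o_\eta .$$

The maps $\Phi_j$ are Lipschitz. So, with $\hat w_0=w_s$, we have $\|w_{s'}-\Phi_n(\hat w_n)\|\le C o_\eta$, where $C$ does not depend on $\eta$, $\omega$ or $w_s$. As $\eta\to0$, $o_\eta\to0$ for every $\omega$. Fix $\eta$ so that the event $\{Co_\eta>r'/32\}$ is small, and discard this event. The lemma now follows from (12).

*Proof of Theorem 1.* (a) We use the Lyapunov argument of [1]. Assume $\mathbf P(S(s,\infty))>0$ and work under $\mathbf Q=\mathbf P(\,\cdot\mid S(s,\infty))$, with $Z-Z_s=M+A$ as in Lemma 2. The solution is adapted to the filtration of that lemma. The function $W(x)=(1+\|x\|^2)^{1/2}$ has bounded first and second derivatives. Before the explosion time $\zeta$, Itô's formula gives

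$$W(X_t)+\int_s^t\gamma_u\frac{|(X_u,R(X_u))|}{W(X_u)}\,du=W(x)+N_t, \tag{13}$$

where

$$N_t=\int_s^t\big(\nabla W(X_u),\sigma\,dZ_u\big)+\frac12\int_s^t\operatorname{tr}\big(\sigma^*\nabla^2W(X_u)\,\sigma\,d\langle M\rangle_u\big).$$

By (6), $N_t$ has a finite limit as $t\uparrow\zeta$. Hence $X$ is bounded, $\zeta=\infty$, the integral in (13) converges, and $\|X_t\|$ has a limit. If this limit were positive, then by (2) and the continuity of $R$ the integrand would eventually exceed a positive multiple of $\gamma_u$. This contradicts $\int_0^\infty\gamma_u\,du=\infty$.

(b) The nonrandom time change $t\mapsto\int_0^t\gamma_u\,du$ removes $\gamma$ from the drift. Choose orthonormal coordinates in which the range of $\sigma$ is $\mathbb R^k$ and $x=r_0e$, where $r_0>0$ and $e$ is the $(k+1)$-th unit vector. Write $Z$ for the time-changed process $\sigma Z$. These operations preserve the events $S(\cdot,\cdot)$, apart from relabelling time.

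Fix any sequence $r_0<r_1<\dots$ tending to infinity. Starting with $s_0=s$, apply Lemma 4 successively with initial time $s_i$, radii $r_i,r_{i+1}$ and error $2^{-i-1}\varepsilon$. This gives times $s_{i+1}$, fields $F_i$ and events $E_i$. By the choice of $s^*$ we can ensure $s_i\uparrow\tau$. Since $S(s_i,\tau)\subseteq S(\tau)$ a.s., the event $E=\bigcap_iE_i$ satisfies $\mathbf P(E\cup S(\tau))\ge1-\varepsilon$.

To remove the dependence on time, we let an angle serve as a clock. Describe a point $X\in\mathbb R^d$ by its first $k$ coordinates $z$, by polar coordinates $\rho,\theta$ in the plane of the next two, and by the remaining coordinates $z'$. Put $w=z+\rho e\in\mathbb R^{k+1}$. The initial point has $\theta=0$ and $z'=0$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to zero near $0$ and to one on $[r_0/4,\infty)$. Define a field $R^0$ by

$$\dot w=\sum_{i\ge0}F_i(s+\tan\theta,\,w),\qquad\dot\theta=\chi(\rho)\cos^2\theta,\qquad\dot z'=0,$$

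where the sum is taken to be zero unless $0<\theta<\pi/2$. Its $i$-th term is supported where $\rho>r_i/2$ and $\theta$ lies in a compact part of $(0,\pi/2)$. The sum is therefore locally finite, and $R^0$ is smooth and inward on $\mathbb R^d$.

Let $T_i=s_{i+1}-s_i$, let $L_i$ be a Lipschitz constant of $F_i$ in $w$, and choose $\mu_i>0$ with $\mu_iT_i\exp(L_iT_i)\le r_i/16$. Take a smooth function $\mu$ with $0<\mu\le1$ such that, for every $i$, $\mu(X)\|X\|\le\mu_i$ when $\|X\|\ge r_i/4$. Such a function exists because only finitely many of these conditions apply on any bounded set. Put

$$R(X)=R^0(X)-\mu(X)X.$$

This field is smooth and satisfies (2).

Along the solution of (1) we have $z'=0$ and $\rho>0$. Neither the noise nor the term $-\mu X$ changes $\theta$, so $(\tan\theta_t)'=\chi(\rho_t)\in[0,1]$. Hence only the bounded fields $F_0,\dots,F_{i-1}$ can act before time $s_i$. The rest of $R$ grows at most linearly. Thus the solution exists on $[s,\tau)$ for every $\omega$.

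We show by induction that on $E_0\cap\dots\cap E_{i-1}$

$$\tan\theta_{s_i}=s_i-s,\qquad\|w_{s_i}-r_ie\|\le r_i/8. \tag{14}$$

This is clear for $i=0$. Suppose that (14) holds and $E_i$ occurs. Let $w^0$ solve (8) on $[s_i,s_{i+1}]$ with the field $F_i$ and the initial value $w_{s_i}$. It stays in $\Pi_{r_i/2}$, because $F_i$ is compactly supported there and $Z$ has no component along $e$. As long as $\rho_t\ge r_i/4$ we have $\tan\theta_t=t-s$, and Gronwall's inequality gives

$$\|w_t-w_t^0\|\le\mu_iT_i\exp(L_iT_i)\le r_i/16.$$

This forces $\rho_t>7r_i/16$. So $\rho_t$ never reaches $r_i/4$, and these relations hold on all of $[s_i,s_{i+1}]$. Together with Lemma 4 they yield (14) for $i+1$.

On $E$ we have thus shown that $\|X_t\|\ge r_i/4$ on $[s_i,s_{i+1}]$ for every $i$, which proves (b). Finally, (4) follows from (a) and from (b) with $\tau=\infty$, since $\varepsilon$ is arbitrary.

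**3.** On a finite interval the same construction gives a form of the Bichteler–Dellacherie theorem in which nonrandom autonomous vector fields take the place of predictable integrands. Write $X^R$ for the solution of (1) with $s=0$, and set its norm equal to $\infty$ from the explosion time on.

**Theorem 2.** *Let $d\ge k+2$ and $0<T<\infty$, and let $x\ne0$ be orthogonal to the range of $\sigma$. The continuous process $m$ is a semimartingale on $[0,T]$ in its own filtration if and only if the family*

$$\sup_{t\le T}\|X_t^R\|,\qquad R\in\mathcal R\cap C^\infty,$$

*is bounded in probability.*

*Proof.* Since $m=\int\gamma^{-1}dZ$, the processes $m$ and $Z$ generate the same filtration, and one is a semimartingale if and only if the other is. In that case (7) shows that $\sup_{t\le T}|N_t|$ in (13) is bounded in probability uniformly in $R$. The same is then true of $\sup_{t\le T}W(X_t^R)$.

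Otherwise $q=1-\mathbf P(S(0,T))>0$ by Lemma 2. Carry out the construction in the proof of Theorem 1(b) with $s=0$, $\tau=T$ and $\varepsilon=q$. Then $\mathbf P(E_0)\ge q/2$, and (14) gives $\sup_{t\le T}\|X^R_t\|\ge7r_1/8$ on $E_0$. Since $r_1$ may be arbitrarily large, the family is unbounded.

For stationary noise the criterion becomes simpler, and the starting time plays no role.

**Theorem 3.** *Let $d\ge k+2$. Suppose that $m$ has stationary increments, $\mathbf E\|m_t\|^2<\infty$ for all $t$, $\gamma$ is nonincreasing, and $\int_0^\infty\gamma_t^2\,dt<\infty$. The procedure* (1) *with $s=0$ converges a.s. for all $x\in\mathbb R^d$ and all $R\in\mathcal R$ if and only if $m$ is a martingale in its own filtration.*

*Proof.* If $m$ is a martingale, then $\mathbf E\|m_t\|^2$ is additive and nondecreasing in $t$, hence linear. So $Z$ is a martingale bounded in $L^2$, $S(0,\infty)=\Omega$ a.s., and Theorem 1(a) applies.

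Suppose that $m$ is not a martingale. Then there are $0\le\alpha<\beta$ and a measurable function $\varphi$ of $(m_u)_{u\le\alpha}$ with $\|\varphi\|\le1$ and $\mathbf E(\varphi,m_\beta-m_\alpha)\ne0$. Let $\varphi_j$ be the same function of $(m_{j\beta+u}-m_{j\beta})_{u\le\alpha}$. Put

$$U_j=\big(\varphi_j,\ m_{(j+1)\beta}-m_{j\beta+\alpha}\big),\qquad a_j=\gamma_{(j+1)\beta}.$$

The sequence $(U_j)$ is stationary and integrable. By Birkhoff's theorem its averages converge a.s. to a variable $\bar U$ with $\mathbf E\bar U\ne0$. The weights $a_j$ are nonincreasing and have infinite sum. Summation by parts therefore gives, for each $l$,

$$\sum_{j=l}^na_jU_j\Big/\sum_{j=l}^na_j\to\bar U\qquad\text{a.s. as }n\to\infty. \tag{15}$$

On the other hand,

$$\sum_{j=l}^na_jU_j=\sum_{j=l}^n\int_{j\beta+\alpha}^{(j+1)\beta}\frac{a_j}{\gamma_t}\,(\varphi_j,dZ_t),$$

and $a_j/\gamma_t\le1$ in the $j$-th integral. If $l\beta\ge s$, the Riemann sums of the right side belong to $\mathcal G(s,\infty)$ and converge pathwise. So the left sides form a family which is bounded on $S(s,\infty)$. By (15), $\bar U=0$ a.s. on $S(s,\infty)$, and this holds for every $s$. Hence $\mathbf P(S)<1$, and Theorem 1(b) gives a procedure which tends to infinity with positive probability.

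**4. Example 1.** Let $m_t=\int_0^t\xi_u\,du$, where $\xi$ is any measurable process with locally integrable paths. The martingale part in Lemma 2 must vanish, so a.s.

$$S=\Big\{\int_0^\infty\gamma_t\|\xi_t\|\,dt<\infty\Big\}.$$

For $d\ge k+2$, therefore, no centring or mixing assumption on $\xi$ can replace absolute integrability.

For instance, take $k=1$, $d=3$ and $\gamma_t=(1+t)^{-1}$. If $m$ is a Wiener process, every procedure (1) converges a.s. If $m$ is the broken line which interpolates that Wiener process at integer times, then $\mathbf P(S)=0$. In this case some smooth $R\in\mathcal R$ gives $\|X_t\|\to\infty$ with probability at least $1-\varepsilon$.

**Example 2.** Let $k=1$, $d=3$, and let $m$ be a fractional Brownian motion with index $H\ne1/2$. Divide an interval into $n$ equal parts. By self-similarity and the ergodic theorem, $n^{pH-1}\sum|\Delta m|^p$ tends in probability to a positive constant for $p=1,2$ (see [12]). This remains true under any conditional measure $\mathbf P(\,\cdot\mid B)$.

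Thus the quadratic variation is infinite for $H<1/2$. For $H>1/2$ it is zero, while the total variation is infinite. Neither is possible for a continuous semimartingale, so $\mathbf P(S(\tau))=0$ for every $\tau$. By Theorem 1(b), for any gain as in (1) and any finite $\tau>0$, some smooth $R\in\mathcal R$ makes the procedure explode at time $\tau$ with probability at least $1-\varepsilon$. For $H=1/2$ explosion from a fixed initial point has probability zero. In particular, for $H\ne1/2$ the bound on the tangential part of the drift in [5, Theorem E] cannot be omitted, even for a single initial point.

**Remark 1.** Both inclusions in (4) can be strict, so the union over starting times is needed. Let $k=1$ and $d=3$. If $Z_t=t\sin(1/t)$ for $t\le1$ and $Z$ is constant afterwards, then $S(0,\infty)$ is null. However, $\Omega_0=\Omega$, by local existence and Theorem 1(a) applied from a small positive time. If $m$ is the process of Example 2 stopped at time $1$, then $S=\Omega$ while $\Omega_0$ is null.

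**Remark 2.** The inclusion $\Omega_s\subseteq S$ fails for $d=k=1$. Let $\sigma=1$ and suppose that $Z_t$ has a finite limit $Z_\infty$. Between zeros of $X$ the drift decreases $|X|$, so $|X_t|\le|x|+2\sup|Z|$. The bounded function $Y=X-Z+Z_\infty$ satisfies $Y'_t=\gamma_tR(Y_t+o(1))$, and therefore tends to zero by (2). This applies to the noise of Example 2 with $\gamma_t=(1+t)^{-1}$, although $\mathbf P(S)=0$.

**Remark 3.** The second noise-free direction was used only for the clock. If the regression function may depend on time, as in [2], the field $\sum_iF_i(t,w)-\mu(w)w$ proves Theorem 1(b) already for $d=k+1$, with $R$ continuous in $t$ and smooth in $x$. For time-independent $R$ we leave open the cases $d=k+1$ and $d=k\ge2$.

## References

[1] MELNIKOV, A.V., and A.E. RODKINA: Consistent statistical estimation in semimartingale models of stochastic approximation. - Ann. Acad. Sci. Fenn. Ser. A I Math. 17, 1992, 85–91.

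[2] LAZRIEVA, N., T. SHARIA, and T. TORONJADZE: Semimartingale stochastic approximation procedure and recursive estimation. - arXiv:0705.1794.

[3] KUSHNER, H.J., and D.S. CLARK: Stochastic approximation methods for constrained and unconstrained systems. - Springer, New York, 1978.

[4] WANG, I-J., E.K.P. CHONG, and S.R. KULKARNI: Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms. - Adv. in Appl. Probab. 28, 1996, 784–801.

[5] LI, X.-M., and K. YING: Strong completeness of SDEs and non-explosion for RDEs with coefficients having unbounded derivatives. - arXiv:2502.08799, version of January 2026.

[6] COX, S., M. HUTZENTHALER, and A. JENTZEN: Local Lipschitz continuity in the initial value and strong completeness for nonlinear stochastic differential equations. - Mem. Amer. Math. Soc. 296, 2024.

[7] BEIGLBÖCK, M., and P. SIORPAES: Riemann-integration and a new proof of the Bichteler–Dellacherie theorem. - Stochastic Process. Appl. 124, 2014, 1226–1235; arXiv:1201.1996.

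[8] ARANDJELOVIĆ, A., and U. SCHMOCK: Algorithmic trading and stochastic integration. - arXiv:2609.31578.

[9] BRANICKY, M.S.: Universal computation and other capabilities of hybrid and continuous dynamical systems. - Theoret. Comput. Sci. 138, 1995, 67–100.

[10] TAO, T.: Finite time blowup for an averaged three-dimensional Navier–Stokes equation. - J. Amer. Math. Soc. 29, 2016, 601–674.

[11] BRANNATH, W., and W. SCHACHERMAYER: A bipolar theorem for $L^0_+(\Omega,\mathcal F,\mathbf P)$. - In Séminaire de Probabilités XXXIII, Lecture Notes in Math. 1709, Springer, Berlin, 1999, 349–354.

[12] ROGERS, L.C.G.: Arbitrage with fractional Brownian motion. - Math. Finance 7, 1997, 95–105.
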